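# On the Price of One Gradient per Sample: Sharp Error Ratios for Projected Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**—A smooth, $\mu$-strongly convex expected loss is to be minimized over a convex set from $k$ i.i.d. samples. We study the worst-case asymptotic ratio $\rho$ between the error of a streaming algorithm and the benchmark $V/(2\mu k)$ of the empirical risk minimizer (ERM), where $V$ is the gradient variance at the optimum. The known analysis of projected stochastic gradient descent with weighted averaging gives the constant $4$. We show that the last iterate with step size $\gamma/(\mu k)$, $\gamma>1/2$, has exactly $\rho=\gamma+1/(8\gamma-4)$, and that no averaging weights do better. The best ratio in this family is therefore $(1+\sqrt2)/2$. When the sample size is known, a modified step size gives $\rho<1.174$. Conversely, every algorithm that evaluates one gradient per sample has $\rho>1.164$, even under additive Gaussian noise. Thus no such algorithm matches the ERM uniformly, and the minimax price is determined to within one percent. For least squares, we also show that projecting onto a set that contains the true parameter can cost a factor of the condition number, for all step sizes and weights.

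***Index Terms***—Stochastic approximation, projected stochastic gradient descent, weighted averaging, last iterate, minimax risk, empirical risk minimizer.

## I. Introduction

Stochastic gradient descent (SGD) computes one gradient from each sample and then discards it. The ERM keeps every sample and solves a full optimization problem. How much accuracy is lost by the cheaper procedure is a basic question of stochastic approximation.

We study it for the problem
$$
\min_{\omega} f(\omega)=E[\ell(\omega,z)]\quad\text{subject to }\omega\in\Omega\subseteq\mathbb R^d, \tag{1}
$$
given a stream of i.i.d. samples $z_1,z_2,\dots$

Cohen, Nedić and Srikant [1] considered least squares and analyzed projected SGD with linearly increasing averaging weights (PSGD-WA). They bounded its asymptotic error ratio to the ERM by $4$ for isotropic regressors, and by $4/3$ in an unconstrained scalar case. They also proposed the study of other losses. We ask how small the ratio can be made uniformly over losses and constraint sets, first by choosing step sizes and weights, and then by any algorithm that uses one gradient per sample.

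### A. Main Results

The worst-case ratio $\rho$ is defined in Section II. Our results are the following.

i) We bound $\rho$ for the last iterate by an explicit functional of the step sizes (Theorem 1). The bound contains no logarithm, dimension or condition number. It equals $\gamma+1/(8\gamma-4)$ for the steps $\gamma/(\mu k)$, and $169/144$ for a schedule that uses the sample size.

ii) The value $\gamma+1/(8\gamma-4)$ is exact, and no choice of averaging weights improves it (Theorem 2). The worst case already occurs for least squares over a cone.

iii) Every algorithm that uses one gradient per sample has $\rho>1.1648$ (Theorem 3). This holds on problems where the ERM has ratio at most $1$. Hence the best possible ratio satisfies
$$
1.1648<\rho^*\le 169/144<1.1737 .
$$

iv) For least squares, the variance term in [1] is proportional to $E\|x\|^2/\mu$, whereas that of the ERM is proportional to $d$. We show that the larger factor is unavoidable for projected SGD, whatever the step sizes and weights (Theorem 4).

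The upper bound rests on one observation. Although the iterate moves erratically, its distribution moves slowly, at a speed that can be bounded without reference to the loss or the constraint set.

### B. Related Work

Linearly weighted averaging was analyzed by Lacoste-Julien et al. [2] and by Nedić and Lee [3]. Their argument underlies the constant $4$ in [1]. Polyak and Juditsky [4] showed that averaging is asymptotically efficient on a fixed, locally quadratic problem. Extensions to constraints [5], [6] require nondegeneracy at the solution. These results are not uniform over smooth strongly convex losses, and Theorem 3 shows that they cannot be. The variance-reduced methods of Frostig et al. [7] and of Jiang and Pananjady [8] evaluate a sample at more than one point, so Theorem 3 does not apply to them.

For the last iterate with steps of order $1/k$, the standard bounds lose either a condition number [9] or a factor $\log k$ [10]. Harvey et al. [11] proved that the logarithm is necessary for nonsmooth objectives. Jain et al. [12] removed it with steps that depend on the horizon. For Lipschitz convex losses and constant steps, Cesari and Colomboni [13] removed the logarithm in fixed dimension by using the i.i.d. structure of the data.

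Exact constants have recently been obtained in other models. Grimmer and Shen [14] and Condat and Richtárik [15] treat the last iterate for convex objectives under a variance bound. Zhu et al. [16] obtain the constant $\pi^2/8$ for a sine-weighted average of projected subgradient iterates. With the squared Lipschitz constant in place of $V$, this corresponds to a ratio of $\pi^2/4\approx2.47$. The oracle lower bounds of Agarwal et al. [17] give the order $1/k$. Bounds derived from quadratic objectives alone cannot separate $\rho$ from $1$.

Several of our tools are classical. Diffusion limits of constrained stochastic approximation are treated in [18], and Lemma 3 adapts an estimate of Tanaka [19]. Comparing a monotone flow with its own time shift is standard in the deterministic setting [20]. Theorem 3 uses the Fisher information calculation behind the van Trees inequality [21]. The drift in Theorems 2 and 4 is known in physics as an entropic force [22].

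### C. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\Pi_\Omega$ for the Euclidean projection, and $W_2$ for the quadratic Wasserstein distance between the laws of two random vectors. The letter $C$ denotes a constant that may change from line to line.

## II. Problem Statement

Let $\Omega$ be closed and convex, and let $\omega^*$ solve (1). The sample gradient $g(\omega,z)=\nabla_\omega\ell(\omega,z)$ has mean $\nabla f(\omega)$. Put
$$
f^*=f(\omega^*),\qquad \xi=g(\omega^*,z)-\nabla f(\omega^*),\qquad V=E\|\xi\|^2 .
$$
Fix $\mu>0$. For $A\ge1$, let $\mathcal P_k(d,A)$ be the class of problems in $\mathbb R^d$, with an initial point $\omega_0\in\Omega$, that satisfy the following conditions.

- **A1.** $f$ is $\mu$-strongly convex, and $E\|g(\omega,z)-g(\omega',z)\|^2\le A^2\|\omega-\omega'\|^2$ for all $\omega,\omega'\in\mathbb R^d$.
- **A2.** $V\ge1/A$ and $E\|\xi\|^4\le A$.
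- **A3.** $\|\omega_0-\omega^*\|\le A$, and $\Omega$ contains a ball of radius $1/A$ whose center is within distance $A$ of $\omega^*$.
- **A4.** $\|\nabla f(\omega^*)\|\le A/\sqrt k$.

In [1] the optimum is interior, so $\nabla f(\omega^*)=0$. Condition A4 also allows the unconstrained minimizer to lie on the boundary, or outside $\Omega$ at a distance comparable to the statistical error.

For an algorithm with output $\hat\omega_k$ after $k$ samples, define
$$
\rho=\sup_{d,A}\ \limsup_{k\to\infty}\ \sup_{\mathcal P_k(d,A)}\ \frac{E f(\hat\omega_k)-f^*}{V/(2\mu k)} . \tag{2}
$$

The denominator is the worst-case error of the ERM under additive noise, where $\ell(\omega,z)=f(\omega)+z^T\omega$ and $Ez=0$. Indeed, let $\bar z$ be the sample mean and let $\omega^*+e$ be the ERM. Strong convexity of the empirical risk gives
$$
f(\omega^*+e)-f^*\le-\bar z^Te-\tfrac\mu2\|e\|^2\le\frac{\|\bar z\|^2}{2\mu}. \tag{3}
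$$
Equality holds for an unconstrained quadratic with Hessian $\mu I_d$.

For least squares we take $\ell=\frac12(x^T\omega-y)^2$, and $\mu$ is the smallest eigenvalue of $R_x=E[xx^T]$. If $y=x^T\omega^*+v$, with independent centered noise of variance $\sigma^2$, then $V=\sigma^2\operatorname{tr}R_x$. For $R_x=\mu I_d$ the denominator in (2) is $d\sigma^2/(2k)$, which is the ERM benchmark used in [1].

## III. Projected Stochastic Gradient Descent with a Gain Profile

Let $\gamma\in C^1[0,1]$ satisfy $\gamma_0=\min\gamma>1/2$, and fix an offset $b\ge0$. For $i=1,\dots,k$ the algorithm computes
$$
\omega_i=\Pi_\Omega\big(\omega_{i-1}-\lambda_i\,g(\omega_{i-1},z_i)\big),\qquad \lambda_i=\frac{\gamma(i/k)}{\mu(i+b)} . \tag{4}
$$
Its output is either $\omega_k$ or a weighted average
$$
\bar\omega_k=\sum_{i=0}^k\beta_{k,i}\,\omega_i ,
$$
where the weights are deterministic, nonnegative and sum to one. PSGD-WA corresponds to a constant $\gamma\ge2$, $b=\gamma-1$ and $\beta_{k,i}\propto i+\gamma$.

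We write $e_i=\omega_i-\omega^*$, $\eta(t)=\gamma(t)/t$, and
$$
\Gamma=\frac14\int_0^1\exp\Big(-2\int_t^1\eta\Big)\Big(\frac{\eta'(t)}{\eta(t)}\Big)^2dt . \tag{5}
$$
The integrand is $O(t^{2\gamma_0-2})$, so $\Gamma$ is finite.

### A. Implementation and Complexity Discussion

Returning the last iterate requires one stored vector, and one gradient and one projection per sample. The only problem parameter used is $\mu$. When $\gamma$ is constant, the steps do not depend on $k$, and the algorithm can be stopped at any time.

## IV. Performance Analysis

Dividing the loss by $\mu$ changes neither the iterates nor the ratio (2). We therefore take $\mu=1$ until Section IV-C.

We begin with a continuous-time model. Let $D$ be a closed convex set with nonempty interior. Let $F$ be $1$-strongly convex with Lipschitz gradient, and suppose that $0$ minimizes $F$ over $D$, with $F(0)=0$. Let $B$ be a two-sided Brownian motion with covariance $\Sigma$, and write $V=\operatorname{tr}\Sigma$.

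Define a clock $\tau\in(-\infty,0]$ and a noise level $\phi$ by
$$
\tau(t)=-\int_t^1\eta,\qquad \phi(\tau(t))=\sqrt{\eta(t)} .
$$
Since $e^{\tau(t)}\le t^{\gamma_0}$, a change of variables gives
$$
\int_{-\infty}^{\tau(t)}e^{2v}\phi(v)^2dv\le Ct^{2\gamma_0-1},\qquad \int_{-\infty}^0e^{2v}\phi'(v)^2dv=\Gamma . \tag{6}
$$
Consider the reflected equation
$$
dY_\tau=-\nabla F(Y_\tau)\,d\tau+\phi(\tau)\,dB_\tau-dK_\tau,\qquad Y_\tau\in D . \tag{7}
$$
Here $K$ is continuous and of locally bounded variation, and $dK$ is an outward normal to $D$ at $Y$. Thus $(Y-u)^TdK\ge0$ for every $u\in D$. For a given starting time and starting value in $D$, equation (7) has a pathwise unique strong solution [19].

**Lemma 1.** *a) Let $Y$ and $\tilde Y$ solve (7) with the same $B$ and with noise levels $\phi$ and $\tilde\phi$. Then, for $r<\tau$,*
$$
e^{2\tau}E\|Y_\tau-\tilde Y_\tau\|^2\le e^{2r}E\|Y_r-\tilde Y_r\|^2+V\int_r^\tau e^{2v}(\phi-\tilde\phi)^2dv . \tag{8}
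$$
*b) Let $Y^r$ be the solution started from $0$ at time $r$. As $r\to-\infty$, it converges in $L^2$ at each time to a solution $Y$ on $(-\infty,0]$. For $r\le\tau$,*
$$
e^{2\tau}E\|Y_\tau-Y^r_\tau\|^2\le V\int_{-\infty}^re^{2v}\phi^2dv . \tag{9}
$$

*Proof:* Apply Itô's formula to $e^{2\tau}\|Y_\tau-\tilde Y_\tau\|^2$. The reflection terms are nonpositive. By strong convexity, the gradient term dominates the derivative of $e^{2\tau}$. Localizing and taking expectations gives (8).

The constant path $0$ solves (7) with zero noise, because $-\nabla F(0)$ is an outward normal at $0$. Hence (8) gives
$$
e^{2r}E\|Y^{r'}_r\|^2\le V\int_{-\infty}^re^{2v}\phi^2dv\qquad(r'<r).
$$
A second application of (8) yields (9) with $Y^{r'}$ in place of $Y$. By (6), the family is Cauchy. By (8) again, its limit agrees on $[r,0]$ with the solution started from $Y_r$. ∎

From now on $Y$ denotes this limit. Taking $\tau=r$ in (9) gives
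$$
e^{2\tau}E\|Y_\tau\|^2\le V\int_{-\infty}^\tau e^{2v}\phi^2dv , \tag{10}
$$
which tends to $0$ as $\tau\to-\infty$. The next lemma is the main step.

**Lemma 2.** *For all $F$ and $D$ as above,*
$$
E\big[\nabla F(Y_0)^TY_0\big]\le\frac V2\gamma(1)+\sqrt{V\Gamma\,E\|Y_0\|^2}. \tag{11}
$$

*Proof:* Fix $h>0$. Construct $\tilde Y$ as in Lemma 1b, with the same $B$ and with $\tilde\phi(\tau)=\phi(\tau-h)$. Neither $F$ nor $D$ depends on time, so $\tilde Y_0$ has the law of $Y_{-h}$.

Let $r\to-\infty$ in (8), and use
$$
(\phi(v)-\phi(v-h))^2\le h\int_{v-h}^v\phi'^2 .
$$
Exchanging the integrals and applying (6), we get
$$
E\|Y_0-\tilde Y_0\|^2\le V\Gamma h^2e^{2h}.
$$
With $R(\tau)=E\|Y_\tau\|^2$, the triangle inequality now gives
$$
\sqrt{R(-h)}\le\sqrt{R(0)}+he^h\sqrt{V\Gamma}. \tag{12}
$$
Next, Itô's formula for $\|Y\|^2$ and the inequality $Y^TdK\ge0$ give
$$
2\int_{-h}^0E\big[\nabla F(Y_\tau)^TY_\tau\big]d\tau\le V\int_{-h}^0\phi^2d\tau+R(-h)-R(0).
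$$
Insert (12), divide by $2h$, and let $h\to0$. The process $\nabla F(Y)^TY$ is nonnegative and continuous, so Fatou's lemma applies on the left. Since $\phi(0)^2=\gamma(1)$, we obtain (11). ∎

We now relate (7) to the algorithm. For a problem in $\mathcal P_k(d,A)$, put
$$
D_k=\sqrt k\,(\Omega-\omega^*),\qquad F_k(u)=k\big[f(\omega^*+u/\sqrt k)-f^*\big].
$$
Then $F_k$ is $1$-strongly convex, its gradient is $A$-Lipschitz, and $\|\nabla F_k(0)\|\le A$. Also $D_k\supseteq\Omega-\omega^*$, so $D_k$ contains a ball of radius $1/A$ with center $a$, $\|a\|\le A$.

**Lemma 3.** *Fix $d$ and $A$. Along any sequence $k\to\infty$, take problems in $\mathcal P_k(d,A)$ with $\operatorname{Cov}\xi\to\Sigma$. Let $Y^{(k)}$ be the process of Lemma 1b for $(F_k,D_k,\Sigma)$. Then*
$$
W_2\big(\sqrt k\,e_k,\;Y^{(k)}_0\big)\to0 .
$$

*Proof:* **Step 1: reduction to additive noise.** The projection is nonexpansive, and $\omega^*=\Pi_\Omega(\omega^*-\lambda_i\nabla f(\omega^*))$. Hence A1 gives
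$$
E\|e_i\|^2\le(1-2\lambda_i+2A^2\lambda_i^2)E\|e_{i-1}\|^2+2V\lambda_i^2 .
$$
The product of the factors in parentheses over the indices $j+1,\dots,i$ is at most $C((j+1)/(i+1))^{2\gamma_0}$. As $2\gamma_0>1$, it follows that $E\|e_i\|^2\le C/(i+1)$.

Fix $\delta\in(0,1)$ and let $j=\lfloor\delta k\rfloor$. Write $\xi_i=g(\omega^*,z_i)-\nabla f(\omega^*)$. Define $u_j=0$ and
$$
u_i=\Pi_{D_k}\big(u_{i-1}-\lambda_i\nabla F_k(u_{i-1})-\sqrt k\,\lambda_i\xi_i\big),\qquad j<i\le k . \tag{13}
$$
The omitted noise $g(\omega_{i-1},z_i)-\nabla f(\omega_{i-1})-\xi_i$ is conditionally centered, and its second moment is at most $A^2E\|e_{i-1}\|^2$. Thus $\Delta_i=E\|\sqrt k\,e_i-u_i\|^2$ satisfies
$$
\Delta_i\le(1-2\lambda_i+A^2\lambda_i^2)\Delta_{i-1}+Ck/i^3 .
$$
Therefore
$$
\limsup_k\Delta_k\le C\delta^{2\gamma_0-1}, \tag{14}
$$
with $C$ independent of $\delta$.

Let $X(t)$, $\delta\le t\le1$, be the value at time $\tau(t)$ of the solution of (7) for $(F_k,D_k)$ started from $0$ at time $\tau(\delta)$. By (6) and (9),
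$$
E\|X(1)-Y_0^{(k)}\|^2\le C\delta^{2\gamma_0-1}.
$$
It therefore suffices to prove $W_2(u_k,X(1))\to0$ for fixed $\delta$. Constants may now depend on $\delta$.

**Step 2: moment bounds.** For large $k$ and $i>j$,
$$
\|u-\lambda_i(\nabla F_k(u)-\nabla F_k(0))\|\le\|u\| .
$$
For a fixed vector $c$ and a centered random vector $m$,
$$
E\|c+m\|^4\le\|c\|^4+8\|c\|^2E\|m\|^2+3E\|m\|^4 .
$$
Comparing (13) with $0=\Pi_{D_k}(-\lambda_i\nabla F_k(0))$, we obtain
$$
E\|u_i\|^4\le(1+C/k)E\|u_{i-1}\|^4+C/k .
$$
Hence $E\|u_i\|^4\le C$. Itô's formula gives $E\|X(t)\|^4\le C$ as well.

Write the argument of the projection in (13) as $u_i+n_i$. Then $n_i$ is an outward normal at $u_i$, and the inscribed ball gives $n_i^T(u_i-a)\ge\|n_i\|/A$. Consequently
$$
E\|u_i-a\|^2+\tfrac2AE\|n_i\|\le E\|u_i+n_i-a\|^2\le E\|u_{i-1}-a\|^2+C/k .
$$
Summing gives $E\sum_i\|n_i\|\le C$. In the same way, Itô's formula for $\|X-a\|^2$ bounds the expected variation of the reflection term of $X$ by $C$.

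**Step 3: pathwise comparison.** We have
$$
dX=-\eta\,\nabla F_k(X)\,dt+dM-dK,
$$
where $M$ is a Gaussian martingale with covariance $\Sigma\int_\delta^t\eta^2$. Put
$$
u(t)=u_{\lfloor kt\rfloor},\qquad M_k(t)=-\sqrt k\sum_{j<i\le kt}\lambda_i\xi_i,\qquad K_k(t)=\sum_{j<i\le kt}n_i .
$$
By A2 and the functional central limit theorem for triangular arrays, $M_k$ converges in law to $M$. By Skorokhod's representation theorem, we may couple them so that $\sup_t\|M_k-M\|\to0$ almost surely. Since $u$ is a function of $M_k$ and $X$ is a function of $M$, this also couples $u$ and $X$.

Because $k\lambda_i=\eta(i/k)+O(1/k)$, recursion (13) can be written as
$$
u(t)=-\int_\delta^t\eta\,\nabla F_k(u)+M(t)+\varepsilon(t)-K_k(t),
$$
where
$$
\sup_t\|\varepsilon\|\le\sup_t\|M_k-M\|+\frac Ck\big(1+\max_i\|u_i\|\big)\to0
$$
in probability.

The process $Q=u-X-\varepsilon$ starts at $0$ and satisfies
$$
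dQ=-\eta\,(\nabla F_k(u)-\nabla F_k(X))\,dt-dK_k+dK .
$$
By Step 2, its total variation $|Q|$ has bounded expectation. Monotonicity of the gradient and of the normal cone gives $(u-X)^TdQ\le0$. For a right-continuous path of bounded variation, $d\|Q\|^2\le2Q^TdQ$. Hence
$$
\|Q(1)\|^2\le2\,|Q|\,\sup_t\|\varepsilon\|\to0
$$
in probability. Thus $u_k-X(1)\to0$ in probability, and the fourth-moment bounds give convergence in $L^2$. ∎

**Theorem 1.** *Assume that (4) is implemented and that the last iterate is returned.*

*a) The ratio satisfies $\rho\le\gamma(1)+\Gamma$. In particular,*
$$
\rho\le\gamma+\frac1{8\gamma-4}\quad\text{for constant }\gamma,\qquad\quad \rho\le\frac{169}{144}\quad\text{for }\gamma(t)=\frac3{3+t}.
$$
*b) For constant $\gamma$ and all $d$ and $A$,*
$$
\limsup_{k\to\infty}\ \sup_{\mathcal P_k(d,A)}\ \frac{\mu k}{V}\,E\big[\nabla f(\omega_k)^Te_k\big]\le\frac{\gamma^2}{2\gamma-1}.
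$$

*Proof:* Take a sequence of problems that attains the limit superior. Passing to a subsequence, we may assume $\operatorname{Cov}\xi\to\Sigma$, with $\operatorname{tr}\Sigma\ge1/A$.

The functions $F_k(u)$ and $\nabla F_k(u)^Tu$ change by at most $C(1+\|u\|+\|u'\|)\|u-u'\|$ between $u$ and $u'$. By Lemma 3, it therefore suffices to bound their expectations at $Y_0=Y_0^{(k)}$.

Write $R=E\|Y_0\|^2$. Strong convexity gives $F_k(u)\le\nabla F_k(u)^Tu-\frac12\|u\|^2$. By Lemma 2,
$$
EF_k(Y_0)\le\frac V2\gamma(1)+\sqrt{V\Gamma R}-\frac R2\le\frac V2\big(\gamma(1)+\Gamma\big).
$$
For constant $\gamma$, formula (5) gives $\Gamma=\frac14\int_0^1t^{2\gamma-2}dt=1/(8\gamma-4)$.

For $\gamma(t)=3/(3+t)$ we have $e^{\tau(t)}=4t/(3+t)$. The substitution $v=(3+2t)/(3+t)$ gives
$$
\Gamma=4\int_0^1\frac{(3+2t)^2}{(3+t)^4}dt=\frac43\int_1^{5/4}v^2dv=\frac{61}{144}.
$$
Adding $\gamma(1)=3/4$ proves a).

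For b), inequality (10) gives $R\le V\gamma^2/(2\gamma-1)$. The right side of (11) is then at most
$$
V\Big(\frac\gamma2+\frac{\gamma}{2(2\gamma-1)}\Big)=\frac{V\gamma^2}{2\gamma-1}. \qquad ∎
$$

**Remark 1.** Call a least squares problem *well specified* if $\nabla f(\omega^*)=0$. Then $f(\omega_k)-f^*=\frac12\nabla f(\omega_k)^Te_k$. By part b), the last iterate with $\gamma=1$ has error at most $(1+o(1))V/(2\mu k)$. This is one quarter of the best variance term in [1]. It holds for every invertible $R_x$, and also when $\omega^*$ lies on the boundary.

### A. The Case of Weighted Averaging

We show that Theorem 1a is exact for constant $\gamma$ and that averaging cannot improve it.

Let $d\ge4$ and $0<\epsilon<1$. Write $\omega=(p,q,r)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, and consider the cone
$$
\Omega=\{(p,q,r):\ \|r\|\le q\le\epsilon p\}.
$$
In high dimension, most of the volume of a cross-section lies near the face $q=\epsilon p$. The noise will hold the iterates near this face, while the optimum will lie on the opposite edge $q=0$.

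Define
$$
\chi=1-\frac1{2\gamma},\qquad P_0^2=\frac{(d-3)\gamma}{2d\chi(1+2\epsilon^2)},\qquad w=\chi P_0 .
$$

**Lemma 4.** *Let $0\le w'\le w$ and $\theta'=w'(1,-1/\epsilon,0)$. Let $(p_\tau,q_\tau,r_\tau)$ solve (7) on $\Omega$, with objective $\frac12\|u-\theta'\|^2$ and $\Sigma=I_d/d$. Suppose that its second moment is $o(e^{-2\tau})$ as $\tau\to-\infty$. Then*
$$
E\big[(p_0-P_0)^2+(q_0-\epsilon P_0)^2\big]\le\frac{3\gamma^2}{(2\gamma-1)d}.
$$

*Proof:* Here $\phi^2=\gamma e^{-\tau/\gamma}$. Put
$$
P=P_0e^{-\tau/(2\gamma)},\qquad \Theta=\frac{d-3}{2d}\phi^2=\chi(1+2\epsilon^2)P^2 .
$$
Define the three-dimensional vectors
$$
U=(p,q,\|r\|),\qquad \bar U=P\,(1,\epsilon,\epsilon),\qquad \bar\theta=w'(1,-1/\epsilon,0),
$$
and let $\Lambda=\|U-\bar U\|^2$.

We apply Itô's formula to $\Lambda/2$. Its spatial gradient is the current point minus $(P,\epsilon P,\epsilon Pr/\|r\|)$. The latter point belongs to $\Omega$, so the reflection term is nonpositive. The remaining drift is
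$$
(U-\bar U)^T(\bar\theta-U-\bar U')+\frac{3\phi^2}{2d}+\Theta\Big(1-\frac{\epsilon P}{\|r\|}\Big). \tag{15}
$$
To handle $r=0$, replace $\|r\|$ by $(\|r\|^2+\iota^2)^{1/2}$ in the term $-2\epsilon P\|r\|$ of $\Lambda$. This replacement has bounded gradient and Laplacian at least $(d-3)(\|r\|^2+\iota^2)^{-1/2}$. Letting $\iota\to0$ shows that (15) is a valid upper bound on the drift.

Since $P'+P=\chi P$, a coordinatewise check gives
$$
\bar\theta-\bar U-\bar U'=\nu_1(0,-1,1)+\nu_2(-\epsilon,1,0)-\Big(0,0,\frac{\Theta}{\epsilon P}\Big),
$$
where
$$
\nu_1=\chi P(\epsilon+1/\epsilon)\ge0,\qquad \nu_2=(\chi P-w')/\epsilon\ge0 .
$$
Both $(0,-1,1)$ and $(-\epsilon,1,0)$ are orthogonal to $\bar U$ and have nonpositive inner product with $U$. Hence (15) is at most
$$
-\Lambda+\frac{3\phi^2}{2d}+\Theta\Big(2-\frac{\|r\|}{\epsilon P}-\frac{\epsilon P}{\|r\|}\Big)\le-\Lambda+\frac{3\phi^2}{2d}.
$$
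Since $e^{2\tau}E\Lambda\to0$ as $\tau\to-\infty$, integration gives
$$
E\Lambda(0)\le\frac3d\int_{-\infty}^0e^{2\tau}\phi^2d\tau=\frac{3\gamma^2}{(2\gamma-1)d}. \qquad ∎
$$

**Theorem 2.** *Let $\gamma>1/2$ be constant. For every choice of weights $\beta_{k,i}$, the output $\bar\omega_k$ has*
$$
\rho\ge\gamma+\frac1{8\gamma-4},
$$
*already on least squares problems with $R_x=\mu I_d$. The last iterate attains equality. The minimum over $\gamma$ and over all weights is*
$$
\rho=\frac{1+\sqrt2}{2},\qquad\text{attained at }\gamma=\frac{2+\sqrt2}{4}.
$$

*Proof:* Use the cone above, with $\omega_0=(1,0,0)$. Let $x\sim N(0,I_d)$ and $y=x^T\theta+v$, where $v\sim N(0,1/d)$ is independent of $x$ and
$$
\theta=k^{-1/2}\,w\,(1,-1/\epsilon,0).
$$
Then $\omega^*=k^{-1/2}(w,0,0)$ and $\operatorname{Cov}\xi=I_d/d+O(1/k)$. For some $A$ independent of $k$, this problem belongs to $\mathcal P_i(d,A)$ for every $1\le i\le k$.

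Define the linear functional
$$
L(\omega)=(P_0-w)\,p+\frac w\epsilon\,q .
$$
It is positive on $\Omega\setminus\{0\}$. Using $kp^2/2\ge\sqrt k\,P_0\,p-P_0^2/2$, we obtain
$$
k\big(f(\omega)-f^*\big)=\frac k2\|\omega\|^2-\sqrt k\,w\Big(p-\frac q\epsilon\Big)+\frac{w^2}2\ \ge\ \sqrt k\,L(\omega)+\frac{w^2-P_0^2}{2}. \tag{16}
$$

The steps do not depend on the horizon, so Lemma 3 applies at horizon $i$. After translation by $\sqrt i\,\omega^*$, the corresponding diffusion is that of Lemma 4 with $w'=w\sqrt{i/k}$.

There is an $i_0$ such that the $W_2$ distance in Lemma 3 is at most $d^{-1/2}$ whenever $i_0\le i\le k$. Otherwise some sequence of pairs $(i,k)$ with $i\to\infty$ would contradict that lemma. Lemma 4 then gives
$$
\sqrt i\,EL(\omega_i)\ge P_0^2-C_\epsilon/\sqrt d\qquad(i_0\le i\le k), \tag{17}
$$
where $C_\epsilon$ depends only on $\epsilon$ and $\gamma$. For large $d$ the right side is positive, so it is also a lower bound on $\sqrt k\,EL(\omega_i)$.

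Now fix $i<i_0$. As $k\to\infty$, the iterate $\omega_i$ converges almost surely to the corresponding iterate for $\theta=0$. That iterate is nonzero with positive probability. Indeed, the projection of a point with $p>0$ is nonzero, and the Gaussian noise gives such points positive probability. By Fatou's lemma, $\sqrt k\,EL(\omega_i)\to\infty$.

Thus, for large $k$,
$$
\sqrt k\,EL(\omega_i)\ge P_0^2-C_\epsilon/\sqrt d\qquad\text{for all }0\le i\le k .
$$
By linearity, the same bound holds for $\bar\omega_k$. Since $V\to1$, inequality (16) gives
$$
\rho\ge P_0^2+w^2-2C_\epsilon/\sqrt d .
$$
Letting $d\to\infty$ and then $\epsilon\to0$ yields
$$
\rho\ge\frac{\gamma(1+\chi^2)}{2\chi}=\frac{\gamma^2}{2\gamma-1}+\frac{2\gamma-1}4=\gamma+\frac1{8\gamma-4}.
$$
Theorem 1 gives equality for the last iterate. The minimum is reached at $2\gamma-1=1/\sqrt2$. ∎

**Remark 2.** Gains $0<\gamma\le1/2$ give $\rho=\infty$ for all weights. To see this, take $\ell=\frac12\omega^2+z\omega$ on $\mathbb R$. Then $E\bar\omega_k\ge\omega_0\prod_{i\le k}(1-\lambda_i)\ge\omega_0/(C\sqrt k)$, and $\omega_0$ can be arbitrarily large.

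**Corollary 1.** *Restrict (2) to well-specified least squares problems. Then PSGD-WA has exactly*
$$
\rho=\frac{16\gamma^2}{9(2\gamma-1)},
$$
*which equals $64/27$ at $\gamma=2$.*

*Proof:* For these weights, $\sqrt k\sum_{i\ge1}\beta_{k,i}/\sqrt i\to\int_0^12\sqrt t\,dt=4/3$. Each fixed iterate has weight $O(k^{-2})$. Since $\sqrt{f-f^*}$ is a norm of the error, Minkowski's inequality and Theorem 1b give the upper bound.

For the lower bound, take $\theta=0$ in the preceding construction. Lemmas 3 and 4 give $\sqrt i\,Ep_i\ge P_0-C/\sqrt d$ for large $i$, where $p_i\ge0$ is the first coordinate of $\omega_i$. Moreover,
$$
2\big(Ef(\bar\omega_k)-f^*\big)\ge\Big(\sum_i\beta_{k,i}\,Ep_i\Big)^2 .
$$
Let $k\to\infty$, then $d\to\infty$, and then $\epsilon\to0$. ∎

Thus the value $4/3$ seen in the simulations of [1], where the boundary is far from the optimum, does not hold uniformly over constraint sets.

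### B. The Case of Arbitrary Algorithms

A *one-gradient algorithm* chooses a query point $a_i\in\mathbb R^d$ from its past observations and receives $g_i=g(a_i,z_i)$, for $i=1,\dots,k$. It may be randomized and may know $k$. Its memory and computation are unrestricted. Let $\rho^*$ be the infimum of $\rho$ over these algorithms, and put
$$
T(s)=\int_0^1\frac{2v\,dv}{(1+sv)^2}=\frac2{s^2}\Big[\log(1+s)-\frac s{1+s}\Big].
$$

**Theorem 3.** *Let $d\ge3$, $\kappa>1$ and $s>0$. There is a constant $J_0$, depending only on $d$, with the following property. For every $k$ and every one-gradient algorithm, there is an unconstrained problem with additive $N(0,I_d/d)$ noise, $I_d\preceq\nabla^2f\preceq\kappa I_d$ and $\|\omega^*\|\le1$, on which*
$$
Ef(\hat\omega_k)-f^*\ge\frac{\big(1+2s-\frac{2s^2}{\kappa-1}\big)T(s)}{2\big(J_0+kd^2/(d-2)^2\big)}. \tag{18}
$$
*Consequently,*
$$
\frac{80}9\Big(\log\frac74-\frac37\Big)\le\rho^*\le\frac{169}{144}. \tag{19}
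$$

*Proof:* For $c>0$ to be chosen, let $\iota=c/(\kappa-1)$ and
$$
f_\theta(\omega)=\tfrac12\|\omega-\theta\|^2+c\Big(\sqrt{\|\omega-\theta\|^2+\iota^2}-\iota\Big).
$$
Its minimum is $0$, attained at $\theta$, and
$$
I_d\preceq\nabla^2f_\theta(\omega)\preceq\min\Big\{\kappa,\;1+\frac c{\|\omega-\theta\|}\Big\}I_d . \tag{20}
$$
Draw $\theta$ from a fixed density whose square root is smooth and compactly supported in the unit ball. We bound the average error over $\theta$. By conditioning on its random seed, we may assume that the algorithm is deterministic.

Let $\pi_i$ be the joint density of $(\theta,g_1,\dots,g_i)$, and define
$$
J_i=(d-2)^{-2}\,E\|\nabla_\theta\log\pi_i\|^2 .
$$
Hardy's inequality states that, for smooth compactly supported $u$ and any $a\in\mathbb R^d$,
$$
\int\frac{u(\theta)^2}{\|\theta-a\|^2}\,d\theta\le\frac4{(d-2)^2}\int\|\nabla u\|^2d\theta .
$$
Apply it to $u=\sqrt{\pi_i}$ with the observations fixed, and then integrate over the observations. For every function $a$ of $g_1,\dots,g_i$, this gives
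$$
E\|a-\theta\|^{-2}\le J_i . \tag{21}
$$

The $i$th observation adds $-d\,\nabla^2f_\theta(a_i)z_i$ to the score $\nabla_\theta\log\pi_{i-1}$. This increment is centered given $\theta$ and the past. By (20) and (21), with $m=d^2/(d-2)^2$,
$$
J_i\le J_{i-1}+m\,E\Big(1+\frac c{\|a_i-\theta\|}\Big)^2\le J_{i-1}+m\big(1+c\sqrt{J_{i-1}}\big)^2 .
$$
The function
$$
G(J)=\int_0^J(1+c\sqrt v)^{-2}dv=J\,T(c\sqrt J)
$$
is increasing and concave. Hence $G(J_i)\le G(J_{i-1})+m$, and so $G(J_k)\le J_0+mk$.

Now choose
$$
\bar J=\frac{J_0+mk}{T(s)},\qquad c=\frac s{\sqrt{\bar J}} .
$$
Then $G(\bar J)=J_0+mk$, which implies $J_k\le\bar J$. By (21) and Jensen's inequality, $E\|\hat\omega_k-\theta\|\ge\bar J^{-1/2}$. Therefore
$$
Ef_\theta(\hat\omega_k)\ge\frac1{2\bar J}+\frac c{\sqrt{\bar J}}-c\iota=\frac1{2\bar J}\Big(1+2s-\frac{2s^2}{\kappa-1}\Big).
$$
Some $\theta$ has at least this error, which proves (18).

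With $\omega_0=0$, these problems have $V=1$ and lie in $\mathcal P_k(d,A)$ for an $A$ independent of $k$. Take $s=3/4$, let $k\to\infty$, and then let $d,\kappa\to\infty$. This gives the lower bound in (19). The upper bound is Theorem 1a. ∎

**Remark 3.** Since $T(s)=1-\frac43s+O(s^2)$, the numerator in (18) exceeds $1$ for small $s$, whatever the value of $\kappa>1$. By (3), the ERM has error at most $1/(2k)$ on the same problems. In high dimension, the separation from the ERM therefore holds at every condition number above one.

### C. The Case of Least Squares with Arbitrary Step Sizes

Return to general $\mu$. Let $x\sim N(0,R_x)$ and $y=x^T\omega^*+v$, with independent noise $v\sim N(0,\sigma^2)$. For $k>d+1$, unconstrained least squares has error $\sigma^2d/(2(k-d-1))$. The bound in Remark 1 has $\operatorname{tr}R_x/\mu$ in place of $d$. We show that this loss is caused by the projection and cannot be removed by tuning.

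**Theorem 4.** *Suppose that $V'=\sigma^2(\operatorname{tr}R_x-2\|R_x\|)>0$, and let $\delta\in(0,1)$. There is a circular cone $\Omega$ with apex $\omega^*$ such that, for each $\omega_0\in\Omega\setminus\{\omega^*\}$, there is a constant $k_0$ for which*
$$
Ef(\bar\omega_k)-f^*\ge(1-\delta)\,\frac{V'}{2\mu(k+k_0)} .
$$
*This holds for every $k$, all deterministic step sizes $\lambda_1,\dots,\lambda_k\ge0$, and all weights.*

*Proof:* Translate so that $\omega^*=0$. Write $\omega=(p,r)\in\mathbb R\times\mathbb R^{d-1}$, where the first axis is an eigenvector of $R_x$ for the eigenvalue $\mu$. For $0<\epsilon<1$, set
$$
\Omega=\{\|r\|\le\epsilon p\},\qquad N(\omega)=p+\epsilon\|r\| .
$$
The function $N$ is sublinear, and the polar cone of $\Omega$ is $\{N\le0\}$. Since $u-\Pi_\Omega u$ lies in the polar cone,
$$
N(\Pi_\Omega u)\ge\max\{N(u),0\}. \tag{22}
$$
We derive two lower bounds on $n_i=EN(\omega_i)$. A zero step leaves $n_i$ unchanged, so let $\lambda=\lambda_i>0$.

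**First bound.** Condition on $\omega_{i-1}=\omega=(p,r)$. The gradient is $g=x\zeta$, where $\zeta=x^T\omega-v$ is Gaussian with variance $\varsigma^2\ge\sigma^2$.

Let $u$ be a unit vector orthogonal to the first axis with $(0,r)=\|r\|u$. Let $S$ be the orthogonal projector that removes both the first coordinate and the direction $u$. The Gaussian fourth-moment formula and the Cauchy–Schwarz inequality give
$$
m_2:=E\|Sg\|^2\ge\varsigma^2\operatorname{tr}(SR_x)\ge\frac{\varsigma^2}{\sigma^2}V',\qquad m_3:=E\|g\|^3\le C\varsigma^3 .
$$
In particular, $m_2\ge V'$, and $m_3/m_2^2$ is bounded uniformly in $\omega$.

Apply the inequality $\sqrt{a^2+c^2}\ge a+c^2/(2|a|+|c|)$ with $a=\|r\|-\lambda u^Tg$ and $c=\lambda\|Sg\|$. Writing $g^{(1)}$ for the first coordinate of $g$, we get
$$
N(\omega-\lambda g)\ge N(\omega)-\lambda\big(g^{(1)}+\epsilon u^Tg\big)+\frac{\epsilon\lambda^2\|Sg\|^2}{2\|r\|+3\lambda\|g\|}.
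$$
On $\Omega$ we have $\|r\|\le\epsilon N(\omega)$. Hence the mean of $g^{(1)}+\epsilon u^Tg$ is at most $\mu'N(\omega)$, where $\mu'=\mu+\epsilon^2\|R_x\|$. By the Cauchy–Schwarz inequality, the mean of the last term is at least
$$
\frac{\epsilon\lambda^2m_2^2}{2\|r\|m_2+3\lambda m_3}\ge\frac{\lambda^2V'}{2N(\omega)+C_1\lambda},
$$
with $C_1$ independent of $\omega$ and $\lambda$. This expression is convex in $N(\omega)$. By (22) and Jensen's inequality, with $n=n_{i-1}$,
$$
n_i\ge(1-\lambda\mu')\,n+\frac{\lambda^2V'}{2n+C_1\lambda}. \tag{23}
$$

**Second bound.** On $\Omega$ we have $N(-\omega)\le0$, so sublinearity gives $N(\omega-\lambda g)\ge\lambda N(-g)$. Write $x=(x^{(1)},x_\perp)$. Then
$$
N(-g)\ge|\zeta|\big(\epsilon\|x_\perp\|-|x^{(1)}|\big),\qquad E\big[|\zeta|\,\big|\,x\big]\ge E|v| .
$$
By (22),
$$
n_i\ge c_0\lambda,\qquad c_0=E|v|\;E\big(\epsilon\|x_\perp\|-|x^{(1)}|\big)_+>0 . \tag{24}
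$$

**Combining the bounds.** In (23), use $\lambda^2/h\ge2\alpha\lambda-\alpha^2h$ with $h=2n+C_1\lambda$ and $\alpha=(1+\epsilon)\mu'n/(2V')$. This gives
$$
n_i\ge n(1-2\alpha^2V')+\lambda\mu'n\big[(1+\epsilon)(1-\alpha C_1/2)-1\big].
$$
Choose $n_*>0$ so small that, for $n\le n_*$, the bracket is nonnegative, $2\alpha^2V'<1$, and
$$
(1-2\alpha^2V')^{-2}\le1+4(1+\epsilon)\alpha^2V' .
$$
For such $n$, and for every $\lambda$,
$$
n_i^{-2}\le n_{i-1}^{-2}+(1+\epsilon)^3\mu'^2/V' .
$$
Suppose instead that $n>n_*$. If $\lambda\mu'\le1/2$, then (23) gives $n_i\ge n_*/2$. Otherwise (24) gives $n_i\ge c_0/(2\mu')$.

Since $n_0>0$, induction shows that
$$
n_i^{-2}\le C+(1+\epsilon)^3\mu'^2k/V'\qquad(0\le i\le k),
$$
with $C$ independent of $k$ and of the step sizes.

Finally, on $\Omega$ we have $p\ge N(\omega)/(1+\epsilon^2)$ and $f(\omega)-f^*\ge\frac\mu2p^2$. Therefore
$$
Ef(\bar\omega_k)-f^*\ge\frac{\mu\,\min_{i\le k}n_i^2}{2(1+\epsilon^2)^2}.
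$$
Taking $\epsilon$ small enough proves the theorem. ∎

**Remark 4.** For $R_x=\operatorname{diag}(1,\kappa,\dots,\kappa)$, projected SGD on this fixed cone is asymptotically worse than unconstrained least squares by a factor of at least $(1-\delta)\kappa(d-3)/d$. This holds although the constraint is correct. For a general $R_x$, the lower bound matches the upper bound of Remark 1 up to the factor $1-2\|R_x\|/\operatorname{tr}R_x$. When no eigenvalue dominates the trace, the last iterate with step $1/(\mu k)$ is thus nearly the best choice of steps and weights in the worst case over $\Omega$.

## V. Numerical Examples

The table evaluates the formulas proved above; no entry comes from simulation. All ratios are in the units of (2), in which the bound of [1] is $4$.

| Algorithm | Problem class | Ratio $\rho$ |
|---|---|---|
| PSGD-WA, $\gamma=2$ | well-specified least squares | $64/27\approx2.370$ |
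| Last iterate, $\gamma=2$ | A1–A4 | $25/12\approx2.083$ |
| Last iterate, $\gamma=1$ | A1–A4 | $5/4$ |
| Last iterate, $\gamma=(2+\sqrt2)/4$ | A1–A4 | $(1+\sqrt2)/2\approx1.207$ |
| Last iterate, $\gamma(t)=3/(3+t)$ | A1–A4 | less than $1.1737$ |
| Any one-gradient algorithm | additive Gaussian noise | greater than $1.1648$ |
| ERM | additive noise | $1$ |

## VI. Conclusion

We determined the best worst-case ratio of projected SGD with steps $\gamma/(\mu k)$ and arbitrary averaging weights. It equals $(1+\sqrt2)/2$ and is attained without averaging. We also showed that using one gradient per sample costs between $16.4$ and $17.4$ percent relative to the ERM benchmark. For least squares, the projection itself can cost a factor of the condition number.

Three questions remain open. The two sides of (19) differ by less than $0.8$ percent, but we have not identified $\rho^*$ exactly. Theorem 1 is asymptotic for fixed $d$ and $A$, and an explicit remainder would be useful. Finally, A4 excludes constraints whose multipliers stay bounded away from zero, and Lemma 3 does not cover that regime.
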